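\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\oO}{\mathcal{O}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\labelenumi}{\textnormal{(\alph{enumi})}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}

\begin{document}

\title[Deviation frequency versus modulus of convergence]{On the gap between deviation frequency and modulus of convergence for martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

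\begin{abstract}
The number of errors of a convergent random sequence beyond a given tolerance (deviation frequency) never exceeds the index of the last one (modulus of convergence). In this article we study the converse for martingales. First we treat the strong law for martingales with $\EE\|X_n\|^2=O(n)$. For $\la>1$ and any nonincreasing tolerance, $1-1/\la$ times the modulus at the $\la$-fold tolerance is dominated by the deviation frequency in the increasing convex order. The constant is optimal, and a series criterion characterizes the $L^p$ growth bounds under which such a moment inequality holds. Next, for differences bounded in $L^p$ and tolerances of order $n^{\gamma-1}$, $\max\{1/p,1/2\}<\gamma\le1$, we find all orders $q$ for which $q$-complete and $q$-quick convergence are equivalent in a Hilbert space. The exceptional orders form an explicit interval. For constant tolerance it is $[p-1,1/(p-1))$ if $p<2$, and empty otherwise. On this interval we determine the worst loss in the tail exponent, which grows with $q$ and drops to zero beyond the right endpoint. Finally, for real martingales bounded in $L^p$, $p>1$, and constant tolerance, the frequency of deviations from the limit controls the modulus if and only if the tolerance is at least doubled.
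\end{abstract}

\maketitle

\section{\textbf{Introduction}}

\noindent When a sequence of random variables converges almost surely (a.s.), two random integers record how long this takes: the number $\oO$ of indices at which the error exceeds a given tolerance, and the last such index $\m$. They have complementary merits.
\begin{enumerate}
\item The \textit{deviation frequency} $\oO$ is accessible, since its mean is the Borel-Cantelli series of the error events.
\item The \textit{modulus of convergence} $\m$ is the quantity needed in practice, since it tells from which index on the approximation can be trusted.
\end{enumerate}
Estrada, H\"ogele and Steinicke \cite[Lemma 1]{EHS}, extending \cite{EH}, bound both at once. For error events $A_n$, positive nondecreasing weights $a_n$ and $\sS_a(N)=a_1+\dots+a_N$, they show
\begin{equation}\label{e:EHS}
\EE[\sS_a(\oO)]\le\EE[\sS_a(\m)]\le\sum_{n=1}^\infty a_n\sum_{k=n}^\infty\PP(A_k).
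\end{equation}
They apply \eqref{e:EHS} to strong laws and convergence theorems for martingales, and observe that the gap between $\oO$ and $\m$ is often negligible on the level of such upper bounds. This leaves open whether $\oO$ and $\m$ are comparable for a given process. In general they are not: for disjoint events we have $\oO\le1$, while $\m$ can have any law. We determine how far the first inequality in \eqref{e:EHS} can be reversed for martingales.

For averages of i.i.d.~variables the question is classical. One speaks of \textit{$q$-complete convergence} if $\sum_n n^{q-1}\PP(A_n)<\infty$ for all tolerances, and of \textit{$q$-quick convergence} if $\EE[\m^q]<\infty$ for all tolerances \cite{HR,Lai,Str}. In the i.i.d.~case both are equivalent to one moment condition on the summands \cite{BK,CL}. Moments of last exit times and occupation times of random walks are compared in \cite{Ja}, and limit laws for $\oO$ and $\m$ at small tolerances are found in \cite{HF}. For general sequences, quick convergence is the stronger notion and is harder to check, which matters in sequential analysis \cite{FT,Ta}. For martingales, the literature known to us derives either property from moment conditions \cite{Al,BT,Gi,LV,MYS}. In particular, Balka and T\'om\'acs \cite{BT} find the exact threshold up to which a uniform moment bound on the differences suffices. We ask what happens beyond this threshold, for a martingale which is known to make few errors.

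The following example shows the type of answer we obtain. Let $X$ be a real martingale with $X_0=0$ and $A_n=\{|X_n|/n>\e\}$. If the differences are bounded in $L^2$, then
\[
\EE[\m_{2\e}]\le2\,\EE[\oO_\e]=2\sum_{n=1}^\infty\PP(A_n).
\]
So the plain Borel-Cantelli series bounds the expected position of the last error, and the factor $2$ in front is optimal. If the differences are only bounded in $L^{3/2}$, then $\EE[\oO_\e^q]<\infty$ guarantees $\EE[\m_{2\e}^q]<\infty$ for $q<\frac12$ and for $q\ge2$, but for no order in between. A tail $O(k^{-2})$ of $\oO_\e$ is even compatible with a tail $k^{-1+o(1)}$ of $\m_{2\e}$.

There are three groups of results.
\begin{enumerate}
\item In the strong law for a martingale with $\|X_n\|_p\le v_n$, $1<p<\infty$, and for any nonincreasing tolerance $\epsilon$ and $\la>1$, we prove
\[
\EE\big[\sS_a\big((1-\tfrac1\la)\m_{\la\epsilon}\big)\big]\le\EE[\sS_a(\oO_\epsilon)],
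\]
provided that $\sum_n a_nv_{n+t}^{-p/(p-1)}=\infty$ for all $t$. If this condition fails, no choice of constants makes the inequality true (Theorem~\ref{thm:converse}).
\item For Hilbert space valued differences bounded in $L^p$ and tolerances of order $n^{\gamma-1}$, $\max\{\frac1p,\frac12\}<\gamma\le1$, finiteness of the $q$-th moment passes from $\oO$ to $\m$ exactly when $q$ lies outside an explicit interval $[q_-,q_+)$. The same interval governs the equivalence of $q$-complete and $q$-quick convergence (Theorem~\ref{thm:window}). Inside it we find the optimal tail exponent of $\m$ in terms of that of $\oO$ (Theorem~\ref{thm:gap}).
\item For real martingales bounded in $L^p$, $p>1$, and a constant tolerance $\e$, the number of $\e$-deviations from the limit controls the last $2\e$-deviation. It gives no control of the last $\la\e$-deviation for $\la<2$, even for bounded martingales (Theorem~\ref{thm:closure}).
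\end{enumerate}

The tools are classical. The positive results in (a) and (b) rest on optional stopping in the manner of Wald \cite{Wa}: an error at the tolerance $\la\epsilon$ starts a run of errors at the tolerance $\epsilon$ whose expected length is at least proportional to the current time. The examples for (a) are variants of the doubling strategy and of the martingale of Dubins and Gilat \cite{DG}, and (c) uses the familiar median trick. The lower bounds in (b) need a more careful construction, in which stopped Brownian motions are started at random times and run on accelerating clocks.

\section*{\textbf{Organization of the article}}

Section~\ref{s:converse} contains the converse of \eqref{e:EHS} and its sharpness. Section~\ref{s:Lp} treats differences bounded in $L^p$. The results are stated in Subsection~\ref{ss:results}, the upper bounds are proved in Subsection~\ref{ss:upper}, and the examples are built in Subsection~\ref{ss:lower}. Section~\ref{s:closure} deals with convergent martingales. Appendix~\ref{s:block} constructs the building block of the examples.

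\section*{\textbf{Preliminaries and notation}}

Unless stated otherwise, $X=(X_n)_{n\ge0}$ is a martingale with respect to a filtration $(\fF_n)_{n\ge0}$, with values in a separable Banach space. We write $\Delta X_n=X_n-X_{n-1}$, $\|Z\|_p=\EE[\|Z\|^p]^{1/p}$, $p'=p/(p-1)$ and $\EE[Z;F]=\EE[Z\ind_F]$. We put $\NN=\{1,2,\dots\}$, $\inf\emptyset=\infty$ and $\sup\emptyset=0$. The letters $c,C$ denote positive constants, which may change from line to line.

A \textit{tolerance} is a positive nonincreasing sequence $\epsilon=(\e_n)_{n\in\NN}$. A \textit{weight} is a positive nondecreasing sequence $a=(a_n)_{n\in\NN}$. We set $\sS_a(0)=0$, $\sS_a(\infty)=\infty$, and interpolate $\sS_a$ linearly between the integers. Then $\sS_a$ is increasing, convex and superadditive. For $y<x<z$, a \textit{fair step} from $x$ to $\{y,z\}$ is the unique random transition to these two values with mean $x$. Optional stopping and Doob's inequalities are used as in \cite{Wi}.

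\section{\textbf{A converse of the quantitative Borel-Cantelli lemma for martingales}}\label{s:converse}

\noindent In this section and the next one we assume $X_0=0$ and study the errors in the strong law $X_n/n\to0$.

\begin{defn}\label{def:runs}
For a tolerance $\epsilon$ let $A_n(\epsilon):=\{\|X_n\|>n\e_n\}$. We call $n$ an \textbf{$\epsilon$-error} if $A_n(\epsilon)$ occurs, and we set
\[
\oO_\epsilon:=\sum_{n=1}^\infty\ind_{A_n(\epsilon)},\qquad\m_\epsilon:=\sup\{n\in\NN: n\text{ is an $\epsilon$-error}\}.
\]
For $\la>1$ we define the stopping times $\sigma_0:=0$ and
\[
\tau_i:=\inf\{n>\sigma_{i-1}:\|X_n\|>\la n\e_n\},\qquad\sigma_i:=\inf\{n>\tau_i:\|X_n\|\le n\e_n\},\qquad i\in\NN.
\]
The intervals $[\tau_i,\sigma_i)$ with $i\in I:=\{i:\tau_i<\infty\}$ are the \textbf{error runs}.
\end{defn}

\noindent The runs are disjoint, consist of $\epsilon$-errors, and cover all $\la\epsilon$-errors. Hence
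\begin{equation}\label{e:runs}
\sum_{i\in I}(\sigma_i-\tau_i)\le\oO_\epsilon\qquad\text{and}\qquad\m_{\la\epsilon}\le\sup_{i\in I}\sigma_i.
\end{equation}

\begin{lem}[\textbf{Wald's inequality for error runs}]\label{lem:Wald}
Let $p\in(1,\infty)$, $X_n\in L^p$ for all $n$, and $i\in\NN$. Assume for every $t\in\NN$ that $\sigma_i<\infty$ a.s.~on $\{\tau_i=t\}$ and
\begin{equation}\label{e:noescape}
\liminf_{N\to\infty}\|X_N\|_p^{p'}\,\PP(\tau_i=t,\ \sigma_i>N)=0.
\end{equation}
Then $\la\tau_i\e_{\tau_i}\le\EE[\sigma_i\e_{\sigma_i}\,|\,\fF_{\tau_i}]$ a.s.~on $\{\tau_i<\infty\}$.
\end{lem}

\begin{proof}
Let $F\in\fF_t$ be a subset of $\{\tau_i=t\}$ and let $N\ge t$. Optional stopping for the submartingale $\|X_n\|$ and H\"older's inequality give
\[
\la t\e_t\,\PP(F)\le\EE[\|X_t\|;F]\le\EE[\|X_{\sigma_i\wedge N}\|;F]\le\EE[\sigma_i\e_{\sigma_i};F]+\|X_N\|_p\,\PP(\tau_i=t,\ \sigma_i>N)^{1/p'}.
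\]
By \eqref{e:noescape} the last term tends to $0$ along a subsequence.
\end{proof}

\begin{thm}[\textbf{The deviation frequency controls the modulus}]\label{thm:converse}
Fix $p\in(1,\infty)$, $\la>1$, a tolerance $\epsilon$, a weight $a$ and a positive nondecreasing sequence $(v_n)_{n\in\NN}$. Consider the condition
\begin{equation}\label{e:criterion}
\sum_{n=1}^\infty a_n\,v_{n+t}^{-p'}=\infty\qquad\text{for all }t\in\NN.
\end{equation}
\begin{enumerate}
\item If \eqref{e:criterion} holds, then every martingale with $\|X_n\|_p\le v_n$ for all $n$ satisfies
\begin{equation}\label{e:converse}
\EE\big[\sS_a\big((1-\tfrac1\la)\,\m_{\la\epsilon}\big)\big]\le\EE[\sS_a(\oO_\epsilon)].
\end{equation}
\item If \eqref{e:criterion} fails, then for all $c,C>0$ there is a real martingale with $\|X_n\|_p\le v_n$ for all $n$ and
$\EE[\sS_a(c\,\m_{\la\epsilon})]>C\,\EE[\sS_a(\oO_\epsilon)]$.
\item For $a\equiv1$ and a constant tolerance, the factor $1-\frac1\la$ in \eqref{e:converse} cannot be increased, even for bounded real martingales with $\|X_n\|_p\le v_1$ for all $n$.
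\end{enumerate}
\end{thm}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:converse}}]
We begin with (a). We may assume that
\[
\EE[\sS_a(\oO_\epsilon)]=\sum_{n=1}^\infty a_n\PP(\oO_\epsilon\ge n)<\infty.
\]
Then all runs are finite a.s., and comparison with \eqref{e:criterion} gives $\liminf_n v_{n+t}^{p'}\PP(\oO_\epsilon\ge n)=0$ for every $t$. Since $\{\tau_i=t,\ \sigma_i>n+t\}\subseteq\{\oO_\epsilon\ge n\}$, Lemma~\ref{lem:Wald} applies. Put $D_i:=\sigma_i-\tau_i$. Using $\e_{\sigma_i}\le\e_{\tau_i}$ and then Jensen's inequality, we obtain on $\{\tau_i<\infty\}$
\[
(\la-1)\tau_i\le\EE[D_i\,|\,\fF_{\tau_i}]\qquad\text{and}\qquad\sS_a((\la-1)\tau_i)\le\EE[\sS_a(D_i)\,|\,\fF_{\tau_i}].
\]
Now $(1-\frac1\la)\sigma_i=\frac1\la\cdot(\la-1)\tau_i+(1-\frac1\la)D_i$ is a convex combination. Therefore
\[
\EE\big[\sS_a\big((1-\tfrac1\la)\sigma_i\big);\tau_i<\infty\big]\le\EE[\sS_a(D_i);\tau_i<\infty].
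\]
We sum over $i$. By \eqref{e:runs} and the superadditivity of $\sS_a$, this yields \eqref{e:converse}.

We turn to (b). Suppose that the series in \eqref{e:criterion} converges for $t=t_0$, and put $u_n:=(v_{1+t_0}/v_{n+t_0})^{p'}$. Then $u_1=1$, $u_n\searrow0$ and $\sum_na_nu_n<\infty$. Let $D$ be an $\NN$-valued random variable with $\PP(D\ge n)=u_n$. The process $M_n:=\ind_{\{D\ge n\}}/u_n$, $n\in\NN$, is a martingale with $M_1=1$ and $\|M_n\|_p=v_{n+t_0}/v_{1+t_0}$.

Fix $t>t_0$. Let $\xi$ be symmetric and independent of $D$, with $|\xi|=2\la t\e_t$ with probability $\pi>0$ and $\xi=0$ otherwise. We take $\pi$ so small that $\|\xi\|_p\le v_1$. Define $X_n:=0$ for $n<t$ and $X_{t+n-1}:=\xi M_n$ for $n\in\NN$. This is a martingale with $\|X_{t+n-1}\|_p\le v_{n+t_0}\le v_{t+n-1}$. On $\{\xi\neq0\}$ we have $\oO_\epsilon\le D$ and $\m_{\la\epsilon}\ge t$, and on $\{\xi=0\}$ there are no errors. Thus
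\[
\EE[\sS_a(\oO_\epsilon)]\le\pi\sum_{n=1}^\infty a_nu_n,\qquad\EE[\sS_a(c\,\m_{\la\epsilon})]\ge\pi\,\sS_a(ct),
\]
and it suffices to take $t$ large.

For (c), let $\e_n=\e$. Fix $\ell>\la$ and integers $N>t>1/(\ell-1)$. We start a martingale $Y$ at $Y_t=\ell t$ and let it make fair steps from $Y_n=\ell n$ to $\{n+1,\ell(n+1)\}$. Let $\sigma$ be the first time at which the lower value is taken. We freeze $Y$ at time $\sigma\wedge N$. Then
\[
\PP(\sigma>N)=\prod_{n=t}^{N-1}\Big(1-\frac{\ell}{(\ell-1)(n+1)}\Big)=O\big(N^{-\ell/(\ell-1)}\big)=o(1/N),\qquad N\to\infty.
\]
Put $X_n:=0$ for $n<t$ and $X_n:=\e\xi Y_n$ for $n\ge t$, where $\xi\in\{-1,0,1\}$ is symmetric and independent of $Y$. The martingale $X$ is bounded, and $\sup_n\|X_n\|_p\le v_1$ if $\pi:=\PP(\xi\ne0)>0$ is small.

On $\{\xi\neq0\}$ the $\epsilon$-errors are the integers in $[t,Y_N)$. If moreover $\sigma\le N$, then $Y_N=\sigma$, and $\sigma-1$ is a $\la\epsilon$-error. Since $\EE[Y_N]=\ell t$, we get
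\[
\EE[\oO_\epsilon]\le\pi\big((\ell-1)t+1\big),\qquad\EE[\m_{\la\epsilon}]\ge\pi\big(\ell t-\ell N\,\PP(\sigma>N)-1\big).
\]
The ratio of these bounds tends to $1-\frac1\la$ if we let $N\to\infty$, then $t\to\infty$, and then $\ell\searrow\la$.
\end{proof}

\noindent For martingales of diffusive growth no restriction on the weight remains, and the inner sum in \eqref{e:EHS} disappears.

\begin{cor}[\textbf{Square integrable martingales}]\label{cor:L2}
Assume $\EE[\|X_n\|^2]=O(n)$, which holds for instance if the differences are Hilbert space valued and bounded in $L^2$. Then for every tolerance $\epsilon$, every weight $a$ and every $\la>1$,
\[
\EE\big[\sS_a\big((1-\tfrac1\la)\,\m_{\la\epsilon}\big)\big]\le\EE[\sS_a(\oO_\epsilon)]\le\sum_{n=1}^\infty a_n\PP(A_n(\epsilon)).
\]
In the first inequality, $\sS_a$ may be replaced by any convex nondecreasing function $\Phi$ on $[0,\infty)$.
\end{cor}

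\begin{proof}
Condition \eqref{e:criterion} holds for $p=2$ and $v_n=C\sqrt n$, because $a_n\ge a_1$. The second inequality holds since the $j$-th error has index at least $j$, so that $\sS_a(\oO_\epsilon)\le\sum_na_n\ind_{A_n(\epsilon)}$.

For the last claim we may assume $\Phi(0)=0$, $\Phi\not\equiv0$ and $\EE[\Phi(\oO_\epsilon)]<\infty$. Then $\EE[\oO_\epsilon]<\infty$. For the weight $a_n=\Phi(n)-\Phi(n-1)+\delta$ we have $\Phi\le\sS_a$ and $\sS_a(\oO_\epsilon)=\Phi(\oO_\epsilon)+\delta\oO_\epsilon$. It remains to let $\delta\searrow0$.
\end{proof}

\begin{exm}[\textbf{Polynomial and exponential moments}]
In the setting of Corollary~\ref{cor:L2} we have, for all $q\ge1$ and $b>0$,
\[
\|\m_{\la\epsilon}\|_q\le\frac{\la}{\la-1}\,\|\oO_\epsilon\|_q\qquad\text{and}\qquad\EE\big[e^{b(1-1/\la)\m_{\la\epsilon}}\big]\le\EE\big[e^{b\oO_\epsilon}\big].
\]
By Theorem~\ref{thm:converse}, the case $q=1$ survives under $\EE[\|X_n\|^2]\le n\ln(n+1)$. Under $\EE[\|X_n\|^2]\le n\ln^2(n+1)$ it fails with every constant.
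\end{exm}

\section{\textbf{The gap in the strong law for martingale differences bounded in $L^p$}}\label{s:Lp}

\subsection{\textbf{The exceptional orders and the optimal tail exponent}}\label{ss:results}\hfill\\

\noindent Throughout this section we fix
\[
p\in(1,\infty),\qquad h:=\max\{\tfrac1p,\tfrac12\},\qquad\gamma\in(h,1].
\]
Let $\mM_p$ be the class of martingales in a separable Hilbert space with $X_0=0$ and $\sup_n\|\Delta X_n\|_p<\infty$. Burkholder's inequality \cite{Bu} bounds the $L^p$ norm of such a martingale by a constant times the $L^p$ norm of its square function. Combined with Minkowski's inequality for $p\ge2$, and with the subadditivity of $x\mapsto x^{p/2}$ for $p\le2$, it gives
\begin{equation}\label{e:growth}
\|X_{n+T}-X_n\|_p\le C\,T^h,\qquad n\ge0,\ T\in\NN.
\end{equation}
We use the tolerances $\e_n=\eta n^{\gamma-1}$ and write $A_n(\eta)=\{\|X_n\|>\eta n^\gamma\}$, $\oO_\eta$ and $\m_\eta$. We also allow $\eta=0$, so that $\oO_0$ counts all $n$ with $X_n\ne0$. The two critical orders are
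\begin{equation}\label{e:qpm}
q_-:=p(\gamma-h)\qquad\text{and}\qquad q_+:=p'h.\qquad\text{They satisfy}\qquad\frac{q_-}{p}+\frac{q_+}{p'}=\gamma.
\end{equation}
The interval $[q_-,q_+)$ is understood to be empty if $q_-\ge q_+$.

\begin{thm}[\textbf{Complete versus quick convergence}]\label{thm:window}
For $q>0$ consider the following statements:
\begin{itemize}
\item[\textnormal{(i)}] $\sum_{n=1}^\infty n^{q-1}\PP(A_n(\eta))<\infty$ for all $\eta>0$.
\item[\textnormal{(ii)}] $\EE[\oO_\eta^q]<\infty$ for all $\eta>0$.
\item[\textnormal{(iii)}] $\EE[\m_\eta^q]<\infty$ for all $\eta>0$.
\end{itemize}
Then we have the following dichotomy.
\begin{enumerate}
\item If $q\notin[q_-,q_+)$, the three statements are equivalent for every $X\in\mM_p$. Moreover, finiteness in \textnormal{(i)} or \textnormal{(ii)} for a single $\eta>0$ implies $\EE[\m_{\la\eta}^q]<\infty$ for all $\la>1$.
\item If $q\in[q_-,q_+)$, there is a real martingale $X\in\mM_p$ for which the quantities in \textnormal{(i)} and \textnormal{(ii)} are finite even for $\eta=0$, while $\EE[\m_\eta^q]=\infty$ for all $\eta>0$.
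\end{enumerate}
\end{thm}

\begin{thm}[\textbf{The size of the gap}]\label{thm:gap}
Assume $q_-<q_+$. For $q\in[q_-,q_+]$ put
\begin{equation}\label{e:s}
s(q):=q-(q-q_-)\cdot\min\Big\{\frac1p,\ \frac{q}{q+hp-1}\Big\}.
\end{equation}
\begin{enumerate}
\item If $X\in\mM_p$ and $\PP(\oO_\eta\ge k)=O(k^{-q})$ for some $\eta>0$, then $\PP(\m_{\la\eta}\ge k)=O(k^{-s(q)})$ for all $\la>1$.
\item There is a real martingale $X\in\mM_p$ with $\PP(\oO_0\ge k)=O(k^{-q})$ such that for every $\eta>0$ and some $c_\eta>0$,
\[
\PP(\m_\eta\ge k)\ge c_\eta\,k^{-s(q)}(\ln k)^{-3},\qquad k\ge2.
\]
\end{enumerate}
\end{thm}

\begin{rem}\hfill
\begin{enumerate}
\item Since $\{\m_\eta\ge n\}=\{\sup_{k\ge n}k^{-\gamma}\|X_k\|>\eta\}$, statements \textnormal{(i)} and \textnormal{(iii)} are the two summability conditions in the Baum-Katz theorem \cite{BK}. Theorem~\ref{thm:window} tells for which orders they remain equivalent in $\mM_p$.
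\item The order $q_-$ is the known threshold below which \textnormal{(iii)} holds for all of $\mM_p$, see \cite{BT,MYS}. The Baum-Katz-Stoica theorem quoted in \cite[Subsection 4.2]{EHS} asserts \textnormal{(i)} in a larger range if $p>2$. That statement has been disproved, see \cite[Subsection 1.2]{BT}, and we do not use it.
\item The loss $q-s(q)$ increases on $[q_-,q_+]$ from $0$ to $q_+-\gamma>0$. For $q>q_+$, a tail $O(k^{-q})$ of $\oO_\eta$ gives $\m_{\la\eta}$ all moments of order less than $q$, by Theorem~\ref{thm:window}\textnormal{(a)}. So the loss jumps back to $0$.
\item The second term in the minimum in \eqref{e:s} is the smaller one exactly if $p>2$ and $q<\frac{p-2}{2(p-1)}$. For instance, if $p=4$ and $\gamma=\frac{11}{20}$, then
\[
s(q)=\frac{6q}{5(q+1)}\quad\text{on }[\tfrac15,\tfrac13]\qquad\text{and}\qquad s(q)=\frac1{20}+\frac{3q}4\quad\text{on }[\tfrac13,\tfrac23].
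\]
\end{enumerate}
\end{rem}

\subsection{\textbf{The upper bounds}}\label{ss:upper}\hfill

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:window}(a)}]
Statement (iii) implies (i) and (ii), because $A_n(\eta)\subseteq\{\m_\eta\ge n\}$ and $\oO_\eta\le\m_\eta$. By Doob's inequality and \eqref{e:growth},
\[
\PP(\m_\eta\ge k)\le\sum_{j=0}^\infty\PP\Big(\max_{n\le2^{j+1}k}\|X_n\|>\eta(2^jk)^\gamma\Big)\le Ck^{-q_-}.
\]
So (iii) always holds if $q<q_-$. It remains to treat $q\ge\max\{q_-,q_+\}$. In this case $q\ge\gamma$ by \eqref{e:qpm}.

Fix $\eta>0$, $\la>1$ and $1<\vartheta<\la^{1/\gamma}$, and consider the runs of Definition~\ref{def:runs}. Call a run \textit{long} if $\sigma_i>\vartheta\tau_i$. Put $Z_i:=\sigma_i^q$ if $i\in I$ and the $i$-th run is long, and $Z_i:=0$ otherwise. Let $Z:=\sum_iZ_i$. Then
\begin{equation}\label{e:long}
\sigma_i^q\le\vartheta^q\tau_i^q+Z_i,\qquad i\in I.
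\end{equation}
We first show that $\EE[Z]<\infty$ under either hypothesis. A long run satisfies
\[
(1-\vartheta^{-q})\,\sigma_i^q\le\sigma_i^q-\tau_i^q\le C\sum_{\tau_i\le n<\sigma_i}n^{q-1},
\]
so $\EE[Z]\le C\sum_nn^{q-1}\PP(A_n(\eta))$. A long run also satisfies $(1-1/\vartheta)\sigma_i\le\oO_\eta$, and the right endpoints of successive long runs grow at least by the factor $\vartheta$. Summing a geometric series, we find $Z\le C\oO_\eta^q$.

By \eqref{e:long} we now have $\EE[\sigma_i^q;\tau_i=t]<\infty$ for all $i$ and $t$. Hence $\PP(\tau_i=t,\ \sigma_i>N)=o(N^{-q})$. Since $\|X_N\|_p^{p'}\le CN^{q_+}$ and $q\ge q_+$, Lemma~\ref{lem:Wald} applies and gives $\la\tau_i^\gamma\le\EE[\sigma_i^\gamma\,|\,\fF_{\tau_i}]$ on $\{\tau_i<\infty\}$. As $q\ge\gamma$, Jensen's inequality and \eqref{e:long} yield on this event
\[
\la^{q/\gamma}\tau_i^q\le\EE[\sigma_i^q\,|\,\fF_{\tau_i}]\le\vartheta^q\tau_i^q+\EE[Z_i\,|\,\fF_{\tau_i}].
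\]
Therefore $\EE[\sum_{i\in I}\tau_i^q]\le\EE[Z]/(\la^{q/\gamma}-\vartheta^q)<\infty$. By \eqref{e:runs} and \eqref{e:long} we have $\m_{\la\eta}^q\le\vartheta^q\sum_{i\in I}\tau_i^q+Z$, which is integrable.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gap}(a)}]
By \eqref{e:qpm} we have $s(q)=\max\{s_1,s_2\}$ with
\[
s_1:=\gamma-h+\frac q{p'},\qquad s_2:=\frac{q(\gamma p-1)}{q+hp-1},
\]
and both numbers lie in $(0,q]$. Choose $\rho>1$ with $\delta:=\eta(\la-\rho^{2\gamma})>0$. For a large real number $k$, let $\tau$ be the first index $n\in[k,\rho k]$ with $\|X_n\|>\la\eta n^\gamma$, and let $F:=\{\tau<\infty\}$. It suffices to show $\PP(F)\le Ck^{-s(q)}$, since we can then sum over the blocks starting at $k,\rho k,\rho^2k,\dots$

Let $\sigma:=\inf\{n>\tau:\|X_n\|\le\eta n^\gamma\}$ and $N:=\lfloor\rho^2k\rfloor$. On $F$ we have $\tau\le N$ and $\sigma-\tau\le\oO_\eta$. In particular, $\oO_\eta\ge(\rho^2-\rho)k$ on $F\cap\{\sigma>N\}$. Optional stopping and H\"older's inequality give
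\[
\la\eta k^\gamma\,\PP(F)\le\EE[\|X_{\sigma\wedge N}\|;F]\le\eta\rho^{2\gamma}k^\gamma\,\PP(F)+\|X_N\|_p\,\PP\big(\oO_\eta\ge(\rho^2-\rho)k\big)^{1/p'}.
\]
By \eqref{e:growth} this yields $\PP(F)\le Ck^{h-\gamma-q/p'}=Ck^{-s_1}$.

For the second exponent we use that a short run forces a fast movement. Let $T:=\lfloor(\rho^2-\rho)k^{s_2/q}\rfloor$, so that $1\le T\le(\rho^2-\rho)k$ for large $k$. On $F\cap\{\oO_\eta\le T\}$ we have $\sigma\le\tau+T\le\rho^2k$, and therefore $\|X_\tau-X_\sigma\|\ge\delta k^\gamma$. Both $\tau$ and $\sigma$ lie in $[iT,(i+2)T]$ for $i=\lfloor\tau/T\rfloor$. So for some integer $0\le i\le\rho k/T$ we have
\[
\max_{0\le n\le2T}\|X_{iT+n}-X_{iT}\|\ge\delta k^\gamma/2.
\]
A union bound over $i$, Doob's inequality and \eqref{e:growth} give
\[
\PP(F)\le CT^{-q}+C\,\frac kT\cdot\frac{T^{hp}}{k^{\gamma p}}\le Ck^{-s_2}.\qedhere
\]
\end{proof}

\subsection{\textbf{The lower bounds}}\label{ss:lower}\hfill\\

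\noindent The examples are built from a martingale which reaches size one within $T$ steps and then returns to $0$ as quickly as the moment constraint allows. It is constructed in Appendix~\ref{s:block}.

\begin{lem}[\textbf{Building block}]\label{lem:block}
Let $r\in(0,q_+]$ and $\kappa:=hp-r(p-1)\ge0$. There is a constant $C=C(p,r)$ with the following property. For every $T\in\NN$ there is a real martingale $(W_i)_{i\ge0}$ with $W_0=0$ such that $W_T$ is standard normal and, for all $i\in\NN$,
\[
\EE[|\Delta W_i|^p]\le C\,T^{-hp}\min\{1,T/i\}^\kappa,\qquad\PP(W_n\neq0\text{ for some }n\ge i)\le C\min\{1,T/i\}^r.
\]
\end{lem}

\noindent We place this block on a random dyadic scale and at a random starting time. The latter spreads its large increments over many indices. For $b\ge0$ and $\theta\in(0,1]$ we write
\[
g_b(\theta):=\theta^{\min\{b,1\}}\ln(e/\theta).
\]

\begin{lem}[\textbf{Superposition of scales}]\label{lem:scales}
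Let $r$ and $\kappa$ be as in Lemma~\ref{lem:block}. For $j\in\NN$ let $k_j:=2^j$, $T_j\in\{1,\dots,k_j\}$ and $P_j>0$, where $\sum_jP_j\le1$. Put
\[
\theta_j:=T_j/k_j,\qquad\beta_j:=P_j\,k_j^{q_-}\,\theta_j^{-hp}\,g_\kappa(\theta_j).
\]
Then there is a real martingale $X$ with $X_0=0$ such that for all $n,j\in\NN$ and $\eta>0$
\begin{align}
\EE[|\Delta X_n|^p]&\le C\sum_{j:\,k_j<n}\beta_j\,(k_j/n)^\kappa,\label{e:A}\\
\PP(X_n\ne0)&\le C\sum_{j:\,k_j<n}P_j\,g_r(\theta_j)\,(k_j/n)^r,\label{e:B}\\
\PP(\oO_0\ge n)&\le C\sum_{j=1}^\infty P_j\min\{1,T_j/n\}^r,\label{e:C}\\
\PP(\m_\eta\ge k_j)&\ge c_\eta P_j,\label{e:D}
\end{align}
where $C=C(p,r)$, and $c_\eta>0$ depends only on $\eta$.
\end{lem}

\begin{proof}
Let $J$ take the value $j\in\NN$ with probability $P_j$, and the value $0$ otherwise. On $\{J=0\}$ put $X\equiv0$. Given $J=j\ge1$, let $U$ be uniform on $\{k_j,\dots,2k_j-1\}$, let $W$ be an independent building block with $T=T_j$, and put
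\[
X_n:=k_j^\gamma\,W_{\max\{n-U,0\}}.
\]
Only finitely many $j$ contribute to each $X_n$, so $X_n$ is integrable. Since $X$ is a martingale given $(J,U)$, it is a martingale.

We need an averaging estimate. Let $b\ge0$, $1\le T\le k$ and $\theta=T/k$. Then for $n>k$
\begin{equation}\label{e:average}
\frac1k\sum_{k\le u<\min\{2k,n\}}\min\Big\{1,\frac T{n-u}\Big\}^b\le4^b\,g_b(\theta)\,(k/n)^b.
\end{equation}
Indeed, if $n\le4k$, then by monotonicity the left-hand side is at most
\[
\int_0^1\min\{1,\theta/x\}^{\min\{b,1\}}\,dx\le\theta+\theta^{\min\{b,1\}}\int_\theta^1\frac{dx}x\le g_b(\theta).
\]
If $n>4k$, then $n-u>n/2$, and each summand is at most $(2\theta k/n)^b$.

Now we condition on $(J,U)$ and apply Lemma~\ref{lem:block}. Since $k_j^{\gamma p}T_j^{-hp}=k_j^{q_-}\theta_j^{-hp}$, estimate \eqref{e:average} with $b=\kappa$ gives \eqref{e:A}. With $b=r$ it gives \eqref{e:B}. If $\oO_0\ge n$, then $W_i\ne0$ for some $i\ge n$, which gives \eqref{e:C}. Finally, on $\{J=j\}$ the index $n=U+T_j$ lies in $[k_j,3k_j]$ and $X_n=k_j^\gamma W_{T_j}$. So $n$ is an error whenever $|W_{T_j}|>3\eta$. As $W_{T_j}$ is standard normal, \eqref{e:D} follows.
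\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:window}(b)}]
Choose $r\in(q,q_+)$, so that $\kappa>0$. We apply Lemma~\ref{lem:scales} with
\[
P_j:=c\,j^{-1}k_j^{-q},\qquad T_j:=\lceil k_j\,j^{-1/(hp)}\rceil
\]
and a small $c>0$. Since $hp\ge1$, we have $j^{-1/(hp)}\le\theta_j\le2j^{-1/(hp)}$. The function $g_\kappa$ is bounded, so $\beta_j\le Ck_j^{q_--q}\le C$. As $\kappa>0$, estimate \eqref{e:A} shows that $X\in\mM_p$. Since $r>q$, estimates \eqref{e:B} and \eqref{e:C} give
\[
\sum_{n=1}^\infty n^{q-1}\PP(X_n\ne0)\le C\sum_{j=1}^\infty\frac{g_r(\theta_j)}j<\infty,\qquad
\EE[\oO_0^q]\le C\sum_{j=1}^\infty P_jT_j^q\le C\sum_{j=1}^\infty\frac{\theta_j^q}j<\infty.
\]
On the other hand, \eqref{e:D} gives $\sum_jk_j^q\,\PP(\m_\eta\ge k_j)=\infty$. Hence $\EE[\m_\eta^q]=\infty$ for every $\eta>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gap}(b)}]
Write $s=s(q)\in(0,q]$. We apply Lemma~\ref{lem:scales} with
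\[
r:=q,\qquad P_j:=c\,j^{-3}k_j^{-s},\qquad T_j:=\lceil k_j^{s/q}\rceil.
\]
Then $\theta_j\ge k_j^{-(q-s)/q}$, $\ln(e/\theta_j)\le Cj$, and $hp-\min\{\kappa,1\}=\max\{q(p-1),hp-1\}$. Hence $\beta_j\le Cj^{-2}k_j^{\,\omega}$, where
\[
\omega=q_--s+(q-s)\max\Big\{p-1,\frac{hp-1}q\Big\}=q_--q+(q-s)\max\Big\{p,\frac{q+hp-1}q\Big\}.
\]
By \eqref{e:s} we have $\omega=0$. So $\sum_j\beta_j<\infty$, and $X\in\mM_p$ by \eqref{e:A}. Estimate \eqref{e:C} gives
\[
\PP(\oO_0\ge n)\le Cn^{-q}\sum_{j=1}^\infty P_jT_j^q\le Cn^{-q}.
\]
The lower bound for $\PP(\m_\eta\ge k)$ follows from \eqref{e:D} for the index $j$ with $k\le k_j<2k$.
\end{proof}

\section{\textbf{The gap in almost sure martingale convergence}}\label{s:closure}

\noindent Now let $X$ be a real martingale which is bounded in $L^p$ for some $p\in(1,\infty]$, where $p'=1$ if $p=\infty$. Then $X_n=\EE[X_\infty\,|\,\fF_n]$ for its a.s.~limit $X_\infty\in L^p$. For a constant $\e>0$ we put
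\[
\tilde\oO_\e:=\#\{n\in\NN:|X_n-X_\infty|>\e\},\qquad\tilde\m_\e:=\sup\{n\in\NN:|X_n-X_\infty|>\e\}.
\]
These error events are not adapted, so the error runs are no longer delimited by stopping times. The answer changes as well: a small enlargement of the tolerance is no longer enough.

\begin{thm}[\textbf{The threshold at the doubled tolerance}]\label{thm:closure}
For all $\e>0$ and $k\in\NN$ we have
\begin{equation}\label{e:closure}
\PP(\tilde\m_{2\e}\ge2k-1)\le\PP(\tilde\oO_\e\ge k)+\frac{6\|X_\infty\|_p}{\e}\,\PP(\tilde\oO_\e\ge k)^{1/p'}.
\end{equation}
The tolerance $2\e$, the index $2k-1$ and the exponent $1/p'$ are optimal in the following sense.
\begin{enumerate}
\item Let $1\le\la<2$ and let $K$ have any law on $\NN$. There is a martingale with $|X_n|\le\e$ and $\tilde\oO_\e\le1$ such that $\PP(\tilde\m_{\la\e}\ge k)\ge c\,\PP(K\ge k)$ for all $k$, where $c=c(\la)>0$.
\item Let $\la\ge2$ and $k\ge2$. There is a bounded martingale with $\PP(\tilde\oO_\e\ge k)=0$ and $\PP(\tilde\m_{\la\e}\ge2k-2)>0$.
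\item Let $\la\ge2$, $p<\infty$ and $q>0$. There is a martingale bounded in $L^p$ with $\PP(\tilde\oO_\e\ge k)=O(k^{-q})$ and $\PP(\tilde\m_{\la\e}\ge k)\ge c\,k^{-q/p'}(\ln k)^{-2}$ for all $k\ge2$.
\end{enumerate}
\end{thm}

\begin{rem}
For bounded martingales, such as the proportions in P\'olya's urn, \eqref{e:closure} shows that $\EE[\tilde\oO_\e^q]<\infty$ implies $\EE[\tilde\m_{2\e}^q]<\infty$ for every $q>0$. For martingales bounded in $L^p$, $p<\infty$, item \textnormal{(c)} shows that this implication fails for every $q>0$.
\end{rem}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:closure}}]
Let $N:=2k-1$ and let $\mu$ be the median of $X_1,\dots,X_N$. It is $\fF_N$-measurable. At least $k$ of these values have modulus at least $|\mu|$, so $|\mu|\le\frac1k\sum_{n=1}^N|X_n|$ and $\|\mu\|_p\le2\|X_\infty\|_p$. Thus $Y_n:=X_n-\mu$, $N\le n\le\infty$, is a closed martingale with $\|Y_\infty\|_p\le3\|X_\infty\|_p$.

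On $\{\tilde\oO_\e<k\}$, at least $k$ of the values $X_1,\dots,X_N$ lie in $[X_\infty-\e,X_\infty+\e]$, and hence so does their median. This means $|Y_\infty|\le\e$. By H\"older's inequality,
\begin{equation}\label{e:excess}
\EE[(|Y_\infty|-\e)^+]\le3\|X_\infty\|_p\,\PP(\tilde\oO_\e\ge k)^{1/p'}.
\end{equation}
Put $w:=\EE[(Y_\infty-\e)^+]$ and $\nu:=\inf\{n\ge N:Y_n>\e\}$. If $|Y_\infty|\le\e$ and $Y_n-Y_\infty>2\e$ for some $n\ge N$, then one of the events
\[
G_1:=\Big\{\sup_{n\ge N}Y_n>2\e\Big\},\qquad G_2:=\{\nu<\infty,\ Y_\infty<0\}
\]
occurs. Doob's inequality for $(Y_n-\e)^+$ gives $\PP(G_1)\le w/\e$. Optional stopping gives
\[
0\le\EE[Y_\nu-\e;\nu<\infty]=\EE[Y_\infty-\e;\nu<\infty]\le w-\e\,\PP(G_2),
\]
so also $\PP(G_2)\le w/\e$. We apply the same argument to $-Y$ and obtain
\[
\PP(\tilde\m_{2\e}\ge N)\le\PP(\tilde\oO_\e\ge k)+\frac2\e\,\EE[(|Y_\infty|-\e)^+].
\]
Together with \eqref{e:excess} this proves \eqref{e:closure}.

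In the three examples, $X$ starts at $0$ and moves only by the fair steps described.

For (a), fix $b$ with $(\la-1)\e<b<\e$, and let $K$ be $\fF_0$-measurable. The martingale steps to $\{-b,b\}$ at time $K$ and to $\{-\e,\e\}$ at time $K+1$. Only the index $K$ can be an $\e$-error. With probability $(\e-b)/(2\e)$, independently of $K$, the signs of $X_K$ and $X_\infty$ differ. In this case $|X_K-X_\infty|=b+\e>\la\e$.

For (b), put $b:=2\la\e$. The martingale steps to $\{-\e,b\}$ at time $k$. If it has reached $b$, it steps to $\{0,b+\e\}$ at time $2k-1$. If $X_\infty=-\e$, there is no $\e$-error. If $X_\infty=b+\e$, the $\e$-errors are $1,\dots,k-1$. If $X_\infty=0$, they are $k,\dots,2k-2$, and all of them are $\la\e$-errors. So $\tilde\oO_\e\le k-1$ always, while $\tilde\m_{\la\e}=2k-2$ with positive probability.

For (c), let $J$ be $\fF_0$-measurable with $\PP(J=j)=P_j:=c\,j^{-2}2^{-jq/p'}$, $j\in\NN$, where $c$ is the normalizing constant. Put $R_j:=2^{jq/p}$. On $\{J=j\}$ the martingale steps to $\{-2\la\e,2\la\e\}$ at time $2^j$ and to $\{0,R_jX_{2^j}\}$ at time $2^j+1$. Then
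\[
\EE[|X_\infty|^p]=C\sum_{j=1}^\infty P_jR_j^{p-1}=C\sum_{j=1}^\infty j^{-2}<\infty.
\]
The event $\{J=j,\ X_\infty\ne0\}$ has probability $P_j/R_j\le c\,2^{-jq}$, and on it $\tilde\oO_\e\le2^j$. The event $\{J=j,\ X_\infty=0\}$ has probability at least $(1-2^{-q/p})P_j$, and on it $\tilde\oO_\e=1$ and $\tilde\m_{\la\e}=2^j$. Both tail estimates follow.
\end{proof}

\appendix
\section{\textbf{A stopped Brownian motion on an accelerating clock}}\label{s:block}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:block}}]
Let $B$ be a standard Brownian motion and $\zeta:=\inf\{t\ge1:B_t=0\}$. By L\'evy's arcsine law \cite{MP},
\[
\PP(\zeta>t)=\tfrac2\pi\arcsin(t^{-1/2})\le t^{-1/2},\qquad t\ge1.
\]
Put $V_{-1}:=0$ and $V_l:=4^{rl}$ for $l\ge0$. Then
\begin{equation}\label{e:survival}
\PP(\zeta>V_{l-1})\le2^r\,2^{-rl},\qquad l\ge0.
\end{equation}
We split $\NN$ into the blocks $I_0:=\{1,\dots,T\}$ and $I_l:=\{2^{l-1}T+1,\dots,2^lT\}$, $l\ge1$. Note that $|I_l|\ge2^{l-1}T$, and that $2^{-l}\le\min\{1,T/i\}$ for $i\in I_l$.

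We define a nondecreasing clock $(\Theta_i)_{i\ge0}$ with $\Theta_0=0$, which advances from $V_{l-1}$ to $V_l$ during the block $I_l$. If $p\ge2$, it advances in equal steps. If $p<2$, it makes the whole advance at a single index, chosen uniformly in $I_l$ and independently of $B$. Since $hp=p/2$ in the first case and $hp=1$ in the second, we always have
\begin{equation}\label{e:clock}
\EE[(\Theta_i-\Theta_{i-1})^{p/2}]\le V_l^{p/2}\,|I_l|^{-hp},\qquad i\in I_l.
\end{equation}
Set $W_i:=B_{\Theta_i\wedge\zeta}$. Each $\Theta_i$ is bounded and $W$ is a martingale given the clock, so $W$ is a martingale. As $\Theta_T=1\le\zeta$, the variable $W_T=B_1$ is standard normal.

Let $i\in I_l$, so that $\Theta_{i-1}\ge V_{l-1}$. On $\{\zeta\le V_{l-1}\}$ we have $W_n=0$ for all $n\ge i-1$. By \eqref{e:survival} this proves the second estimate of the lemma. It also shows that
\[
|\Delta W_i|\le\ind_{\{\zeta>V_{l-1}\}}\cdot\sup_{\Theta_{i-1}\le u\le\Theta_i}|B_u-B_{\Theta_{i-1}}|.
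\]
Given the clock, the two factors are independent. Brownian scaling, \eqref{e:survival} and \eqref{e:clock} now give
\[
\EE[|\Delta W_i|^p]\le C\,2^{-rl}\,2^{rlp}\,(2^lT)^{-hp}=C\,T^{-hp}\,2^{-\kappa l}\le C\,T^{-hp}\min\{1,T/i\}^\kappa.\qedhere
\]
\end{proof}

\end{document}
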